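\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\RP}{R_{\mathrm{P}}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{AuditCache: The Trade-off Between Model-Based and Model-Free Learning in Dynamic Content Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache must decide when to refetch an item whose updates it cannot see. It can fit a Poisson model and apply the resulting timer, or it can learn without a model. We determine, up to logarithmic factors, how far the two can be combined for one item with Age-of-Version costs, no capacity constraint, and only version numbers as feedback. Require regret at most $B$ over a known horizon $T$ whenever requests and updates are independent Poisson processes with rates in a known compact range. Then measure regret on arbitrary traces, fixed in advance, with at most $\lceil\log T\rceil$ requests and updates per unit time. For $B$ above a constant times $\log^2T$, the optimal worst-case regret is $\tilde\Theta(T^{2/3}+T/B^2)$ against the best fixed timer of resolution $1/T$. It is $\tilde\Theta(T^{2/3}+T/B)$ if that timer may change a fixed positive number of times. In particular, logarithmic regret in the model forces nearly linear regret outside it. Our policy, AuditCache, attains both bounds by adding heavy-tailed noise to the model-based timer and testing the versions it reads. If the updates remain Poisson and only the requests are arbitrary, the conflict disappears: one policy has regret $O(\log T)$ in the model and $\tilde O(\sqrt T)$ against the timer of least expected cost.
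\end{abstract}

\section{Introduction}
Content distribution networks keep copies of changing content close to their users. Refetching a copy consumes backhaul resources, while an old copy lowers the quality of service. The Age-of-Version metric \cite{fresh} prices the second effect by the number of updates that a served copy has missed. A local cache has to balance these costs without seeing the updates and usually without knowing their statistics.

Abolhassani, Eryilmaz and Hou \cite{swift} compare two ways of doing so. Their policy SwiftCache estimates the request and update rates and inserts them into the timer that is optimal for Poisson traffic. Their model-free baseline is Q-learning. In simulations the first learns faster, while the second costs less when requests are very bursty. This raises a basic question. Can one policy be as efficient as a model-based learner when the model is right, and as safe as a model-free learner when it is wrong?

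Existing guarantees address one side at a time. Threshold and index policies are known for stochastic models with given parameters \cite{liu,koley}, and competitive algorithms are known for observable age costs \cite{tseng}. For a crawler that learns Poisson change rates, \cite{crawl} proves regret $O(\sqrt T)$. The closest adversarial results are \cite{tripathi} and \cite{kolobov}. The first obtains square-root regret when a bounded cost is revealed after each epoch. The second uses random probes to obtain regret $O(T^{2/3})$ against periodic schedules, with bounded costs and a minimum refresh rate. Neither considers policies that react to requests, or asks for a simultaneous guarantee in a stochastic model. In our setting the aging cost is unbounded and is never reported to the cache.

We answer the question for a single item without a capacity constraint and for traces that obey a logarithmic rate limit. The answer is negative, and we find the whole trade-off up to logarithmic factors. The best possible worst-case regret against timers is of order $T^{2/3}$. To reach it against a fixed timer, a policy must accept regret of order $T^{1/6}$ in the Poisson model, even if it knows the rates. To reach it against a timer that changes once, it must accept order $T^{1/3}$. Both amounts suffice. Bursty requests are not the obstacle, since they can be handled with logarithmic regret in the model as long as the updates stay Poisson. The obstacle is a slight dependence of the update rate on recent requests.

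For ordinary bandits, stochastic and adversarial guarantees are compatible \cite{bobw}, whereas other pairs of guarantees are known to conflict \cite{lattimore,marinov}. We borrow the plan of testing and then switching from \cite{bobw}, and implicit exploration from \cite{kocak,neu}. Weighting by the probability of a set of equivalent parameters appears in \cite{balcan}, and attacking a poorly explored window appears in \cite{garivier}. Three ingredients are specific to this work. The first is a causal perturbation of the updates that is invisible to the Poisson-optimal timer. The second is a heavy-tailed perturbation of that timer that audits all other timers at once. The third is an argument in which the freshness gained from a random fetch pays for the variance of the cost estimates.

Section~\ref{sec:model} defines the problem and Section~\ref{sec:main} states the trade-off. Section~\ref{sec:audit} presents AuditCache. Section~\ref{sec:free} treats model-free learning and the case of Poisson updates, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

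\section{System Model}\label{sec:model}
When capacity is unlimited the items decouple, so we consider one item over a known integer horizon $T$. A \emph{trace} consists of request times $0<t_1<t_2<\dots\le T$ and of update times. Let $N(t)$ and $V(t)$ count the requests and updates in $(0,t]$.

\noindent\textbf{Age Dynamics:} The cache holds a fresh copy at time $0$. It may fetch at finitely many times, whether or not a request is present. A fetch at time $t$ reveals the version number $V(t)$. A \emph{policy} decides from the requests so far, the versions already read, and an independent random seed. Request $j$ receives the copy from the latest fetch time $f_j\le t_j$.

\noindent\textbf{Fetching and Aging Costs:} We take the aging cost per missed update as the unit, and a fetch costs $c>0$. Thus
\[
\Cost(\pi)=c\cdot\#\{\text{fetches}\}+\sum_j\big(V(t_j)-V(f_j)\big).
\]
The \emph{age} $a(t)$ is the time since the last fetch. \emph{Timer} $\tau$ fetches exactly at the requests that find the age above $\tau$.

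\noindent\textbf{The Poisson Model:} Requests and updates are independent Poisson processes with rates $\theta=(\beta,\lambda)$ in a known compact rectangle $\cR\subset(0,\infty)^2$. The optimal timer and cost rate, found in \cite{swift}, are
\[
\sigma=\sigma(\theta)=\frac{\sqrt{1+2c\beta/\lambda}-1}{\beta},\qquad g=\lambda\beta\sigma .
\]
The \emph{Poisson regret} is $\RP(\pi)=\sup_{\theta\in\cR}\,(\E_\theta\Cost(\pi)-gT)$.

\noindent\textbf{Arbitrary Traces:} Put $L=\lceil\log T\rceil$. A trace is \emph{admissible} if each interval $(k-1,k]$, for integer $k$, holds at most $L$ requests and at most $L$ updates. Let $\Pi_S$ consist of the policies that use a timer from $\{0,1/T,2/T,\dots,T\}$ and change it at most $S$ times, just after integer times. For fixed $S$ this class has size polynomial in $T$. The \emph{worst-case regret} is
\[
R_S(\pi)=\sup_{\text{admissible traces}}\Big(\E\,\Cost(\pi)-\min_{\nu\in\Pi_S}\Cost(\nu)\Big),
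\]
where the trace is fixed in advance and the expectation is over the seed.

\noindent\textbf{Problem Statement:} We seek the least worst-case regret that is compatible with Poisson regret $B$:
\[
F_S(B)=\inf\{R_S(\pi):\RP(\pi)\le B\}.
\]

Throughout, $T$ is sufficiently large, and constants depend only on $c$, $\cR$ and $S$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. A tilde hides powers of $L$. A quantity is \emph{negligible} if it is $O(T^{-p})$ for every $p$. A Poisson variable with bounded mean $\mu$ exceeds $L$ with probability at most $(e\mu/L)^L$, so Poisson traces are inadmissible with negligible probability.

\section{The Optimal Trade-off}\label{sec:main}
\begin{theorem}\label{thm:main}
Fix $c$, $\cR$ and $S\ge1$. There is a constant $C$ such that, for all $B\ge CL^2$,
\[
F_0(B)=\tilde\Theta\Big(T^{2/3}+\frac{T}{B^2}\Big),\qquad
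F_S(B)=\tilde\Theta\Big(T^{2/3}+\frac{T}{B}\Big).
\]
One policy attains both upper bounds. The lower bounds hold without logarithmic losses for every $B\ge1$, even when $\cR$ is a single point.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:audit} with $r=\min\{T^{1/3},B/(CL^2)\}$. Proposition~\ref{prop:floor} gives the lower bound $T^{2/3}$. Appendix~\ref{app:lower} gives the lower bounds that depend on $B$.
\end{proof}

A policy with polylogarithmic Poisson regret therefore has worst-case regret $\tilde\Omega(T)$. For $B\le T^{1/6}$, the environment behind the bound $T/B^2$ is very close to the model. Its requests are exactly Poisson, and its update rate stays within a factor $1\pm O(1/B)$ of $\lambda$.

The exponent has an informal explanation. A timer at distance $d$ from $\sigma$ makes a suboptimal decision on a fraction of order $d$ of the requests, and each costs about $d$ in the model. A budget $B$ buys $B/d$ such decisions. These can detect a relative change of about $\sqrt{d/B}$ in the update rate. A well-placed change of order $d$ makes the other timer better by $d^2T$, and it goes unnoticed when $d$ is of order $1/B$.

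To make the cost of a decision precise, fix $\theta$ and define
\[
h(a)=\lambda\beta\int_0^a(\sigma-u)^+\,du,\qquad \phi(a)=\lambda a+h(a)-c .
\]
Since $\lambda\sigma+\lambda\beta\sigma^2/2=c$, we have $\phi(\sigma)=0$, $\lambda\le\phi'\le\lambda+g$ and $0\le h(a)\le\min\{c-\lambda\sigma,\,ga\}$. We assign a \emph{penalty} to each action taken at age $a$:
\begin{itemize}
\item serving a request without fetching has penalty $\max\{\phi(a),0\}$;
\item fetching at a request has penalty $\max\{-\phi(a),0\}$;
\item an \emph{idle} fetch, made with no request present, has penalty $c-h(a)\ge\lambda\sigma$.
\end{itemize}
Let $A(t)$ be the total penalty up to time $t$. Let the \emph{nominal cost} $M(t)$ be the cost up to $t$ with each $V(t_j)-V(f_j)$ replaced by $\lambda(t_j-f_j)$.

\begin{proposition}\label{prop:account}
(i) For every policy and trace,
\begin{equation}\label{eq:id}
M(t)+h(a(t))=gt+A(t)+X(t),\qquad X(t)=\int_0^t\lambda\min\{a(u-),\sigma\}\,(dN(u)-\beta\,du).
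\end{equation}
(ii) Suppose that, given the requests, $V$ is a Poisson process with continuous mean function $\Lambda$. Then the expected aging cost of any policy is $\E\sum_j(\Lambda(t_j)-\Lambda(f_j))$.

(iii) Under Poisson requests, a timer $\tau>0$ used for a time $W$ incurs expected penalty at most $\beta(\lambda+g)(\tau-\sigma)^2(W/\tau+2)$.
\end{proposition}
\begin{proof}
(i) Between events, $h(a(t))$ grows at rate $g-\beta\lambda\min\{a,\sigma\}$. At a request, $M+h$ jumps by $\lambda a$ without a fetch and by $c-h(a)$ with one. These values differ by $\phi(a)$, and the smaller is $\lambda\min\{a,\sigma\}$. At an idle fetch the jump is $c-h(a)$.

(ii) Fix the requests and the seed. For $u\le t_j$, the event that no fetch occurs in $[u,t_j]$ is determined by the updates before $u$. Hence $V(t_j)-V(f_j)=\int\mathbf 1\{f_j<u\le t_j\}\,dV(u)$ has a predictable integrand.

(iii) Only requests that find the age between $\tau$ and $\sigma$ are penalized, each by at most $(\lambda+g)|\tau-\sigma|$. The age spends time at most $|\tau-\sigma|$ in this range in each of at most $W/\tau+2$ cycles.
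\end{proof}

In the Poisson model $X$ is a martingale, so $\E\,\Cost=gT+\E A(T)-\E h(a(T))$. The Poisson regret is thus the expected penalty, up to an additive $c$.

\section{Model-Based Learning with Audits}\label{sec:audit}
AuditCache computes a timer from estimated rates, as SwiftCache does, and then perturbs it in order to check whether another timer would have done better.

\noindent\textbf{Rounds:} Fix a constant $G$ such that, for all $\theta\in\cR$, we have $G\ge1+\sigma$ and $\lambda\beta G/288\ge g+1$, and Poisson variables with means $\beta G/6$ and $\lambda G/6$ each reach half their mean with probability at least $11/12$. A \emph{reset} is a request that comes more than $G$ after the previous request. Time $0$ counts as both a request and a reset for this purpose. A \emph{round} runs from just after one reset up to and including the next. Every timer in $[0,G]$ fetches at every reset, so it can be changed there at no cost. A round is \emph{regular} if it lasts at most $L^2$ and has at most $L^4$ requests and at most $L^4$ updates.

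For $x\in[0,G]$, let $\ell_k(x)$ be the cost of timer $x$ in round $k$. We represent all longer timers by one symbol $\infty$. Let $\ell_k(\infty)$ be the least aging cost of the round when fetches occur at its two resets and at a set of other requests that are pairwise more than $G$ apart. Any timer above $G$ pays at least $\ell_k(\infty)$ in the round, whatever its initial age. The \emph{arms} are $\infty$ and the multiples of $1/T$ in $[0,G]$.

\noindent\textbf{An Observable Score:} The cache does not see even its own aging cost. It does see that cost up to a term common to all timers. Let $e_k$ be the end of round $k$ and put $U=(c+1)L^8$. For a regular round define
\[
y_k(x)=\frac1U\Big(\ell_k(x)+\sum_{j\text{ in round }k}\big(V(e_k)-V(t_j)\big)\Big)\in[0,1],
\]
and put $y_k=0$ otherwise. For $x\le G$, the quantity in parentheses equals the fetching cost plus $\sum_j(V(e_k)-V(f_j))$. It involves only versions that timer $x$ reads.

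Let $\tau_k$ be the random timer used in round $k$. Let $E_k(x)$ be the event that $\tau_k$ makes the same fetches as $x$ in that round, and put $E_k(\infty)=E_k(0)$. Timer $0$ reads the version at every request, so in all cases $y_k(x)$ is known on $E_k(x)$. Let $p_k(x)$ be the probability of $E_k(x)$ given the past and the requests of round $k$. It can be computed when the round ends. For an interval $J$ of rounds, define
\[
\hat y^\gamma_k(x)=\frac{y_k(x)\mathbf 1\{E_k(x)\}}{p_k(x)+\gamma},\qquad
\Gamma(x,J)=\min_{\gamma\in\{2^{-1},2^{-2},\dots,2^{-2L}\}}\Big[\sum_{k\in J}\big(y_k(\tau_k)-\hat y^\gamma_k(x)\big)+\frac{L^2}{\gamma}\Big].
\]
The statistic $U\Gamma(x,J)$ is an upper confidence bound on the regret against $x$ during $J$.

\medskip
\noindent\textbf{AuditCache}$(r)$
\begin{algorithmic}[1]
\For{each round $k=1,2,\dots$, starting at time $e$}
\State Project $(N(e)/e,\,V(e)/e)$ onto $\cR$ to get $\hat\theta$ (any point of $\cR$ if $k=1$). Set $\hat\sigma_k=\sigma(\hat\theta)$.
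\State Set $s_k=\min\{1,\sqrt{r/k}\}$ and draw $Z_k$ with density $(1+|z|)^{-3}$ on $\mathbb R$.
\State Use the timer $\tau_k=\hat\sigma_k+s_kZ_k$, clipped to $[0,G]$.
\State Raise an alarm if the round is still open after time $L^2$, or if it ends and is not regular.
\State Raise an alarm if $\Gamma(x,J)>L^{53}\,T/r$ for some arm $x$ and interval $J\subseteq[1,k]$.
\State Raise an alarm if $\Gamma(x,[1,k])>L^{53}(T/r^2+\sqrt T)$ for some arm $x$.
\EndFor
\State At the first alarm, switch permanently to the policy of Theorem~\ref{thm:free} for the class $\Pi_S$.
\end{algorithmic}
\medskip

\begin{theorem}\label{thm:audit}
For fixed $S$ and $1\le r\le T^{1/3}$, AuditCache$(r)$ satisfies
\[
\RP=O(rL^2),\qquad R_0=\tilde O(T^{2/3}+T/r^2),\qquad R_S=\tilde O(T^{2/3}+T/r).
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The cubic tail of the noise spends about the same Poisson regret on every scale of deviation from $\hat\sigma_k$. Nearby timers, which are cheap to try and need the most accurate comparison, are therefore tried most often. We have not optimized the powers of $L$.

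\section{Comparison to Model-Free Learning}\label{sec:free}
We now drop the requirement on Poisson regret. Call a deterministic policy \emph{request-driven} if it fetches only at requests and its decisions depend only on the requests so far. The members of $\Pi_S$ are examples.

\begin{theorem}\label{thm:free}
For any class of $K\ge2$ request-driven policies, there is a policy whose expected cost on every admissible trace exceeds that of each member by at most $O(L^{5/3}T^{2/3}(\log K)^{1/3})$. It may be launched at any time, and the bound then applies to the costs after the launch.
\end{theorem}
\begin{proof}
If $\log K>LT$, fetching at every request suffices. Otherwise let $m$ be a power of two within a factor $2$ of $(LT/\log K)^{1/3}$. Call the request times and the integer times \emph{checkpoints}. There are at most $(L+1)T$ of them. Fetch at the launch, and group the later checkpoints into blocks of $m$. Number the checkpoints of a block $1,\dots,m$, and let $0$ denote the end of the previous block or the launch. Let $u_i\le L$ count the updates after checkpoint $i-1$ and up to checkpoint $i$.

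Each member $\nu$ can be simulated from the requests. Let $n_i$ count the requests at checkpoints $j\ge i$ of the block for which $\nu$ makes no fetch at $i,\dots,j$. Define
\[
\ell(\nu)=c\cdot\#\{\text{fetches of $\nu$ in the block}\}+\sum_iu_in_i,\qquad \Psi(\nu)=\sum_iu_in_i^2 .
\]
The sum of $\ell(\nu)$ over the blocks is at most the cost of $\nu$.

In each block the learner draws $\nu$ from a distribution $w$ and fetches whenever $\nu$ does. It also fetches at $m$ and at a uniformly random checkpoint in $\{1,\dots,m\}$. Finally, it samples each dyadic interval $I\subseteq\{1,\dots,m\}$ independently with probability $|I|/m$. For a sampled $I$ it fetches at $\min I-1$ and $\max I$, which reveals $u(I)=\sum_{i\in I}u_i$. The expected number of added fetches is $O(L)$.

The uniform fetch delivers the $u_i$ updates to the $l$-th request counted by $n_i$ with probability at least $l/m$. Summing over $l$ and $i$ shows that, given $\nu$, the learner's expected cost in the block is at most
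\begin{equation}\label{eq:saving}
\ell(\nu)-\frac{\Psi(\nu)}{2m}+O(L).
\end{equation}

For a request at checkpoint $j$, the indices $i$ for which $n_i$ counts it form an interval. Partition this interval into dyadic intervals, and let $b_I$ count the requests whose partition uses $I$. Then $n_i=\sum_{I\ni i}b_I$. For every member, the estimate
\[
\hat\ell(\nu)=c\cdot\#\{\text{fetches of $\nu$ in the block}\}+\sum_{I\text{ sampled}}\frac{m}{|I|}\,b_I\,u(I)
\]
is nonnegative and unbiased. Since $u(I)\le L|I|$, its variance is at most $Lm\sum_Ib_I^2u(I)\le Lm\Psi(\nu)$. The Cauchy--Schwarz inequality gives $\ell(\nu)^2\le2c^2m^2+2Lm\Psi(\nu)$. Hence $\E\hat\ell(\nu)^2\le2c^2m^2+3Lm\Psi(\nu)$.

In block $k$ take $w_k(\nu)\propto\exp(-\eta\sum_{k'<k}\hat\ell_{k'}(\nu))$. For nonnegative losses these weights satisfy, for every $\nu$ \cite{bcb},
\[
\sum_k\langle w_k,\hat\ell_k\rangle-\sum_k\hat\ell_k(\nu)\le\frac{\log K}\eta+\frac\eta2\sum_k\langle w_k,\hat\ell_k^{\,2}\rangle .
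\]
With $\eta=1/(3Lm^2)$ we have $\frac\eta2\E\hat\ell(\nu)^2\le c^2+\Psi(\nu)/(2m)$. The last term cancels the saving in \eqref{eq:saving}. An incomplete final block costs $O(Lm^2)$. The regret is therefore $O(Lm^2\log K+L^2T/m)$, which is the stated bound.
\end{proof}

The exponent $2/3$ cannot be improved.

\begin{proposition}\label{prop:floor}
Every policy has $R_0=\Omega(T^{2/3})$.
\end{proposition}
\begin{proof}
Let $m=\lfloor T^{1/3}\rfloor$, and form $n=8\lfloor T/(16m)\rfloor$ periods of length $2m$. Each period has a request at each of its last $m$ integer times. One period, chosen uniformly from the last $n/2$, has an update at each of its first $m$ integer times. There are no other updates. The timer equal to the time of the last update has no aging cost and makes at most three fetches.

Fix the policy's seed, and run it on the same requests without updates. Suppose it fetches in at least half of the periods $n/2+1,\dots,3n/4$. With probability $1/2$ the updates come after these periods, and it pays at least $cn/8$. Otherwise, with probability at least $1/4$, the updates fall in a period in which it does not fetch, and it pays at least $m^2$. Both amounts are $\Omega(T^{2/3})$. Averaging over the seed completes the proof.
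\end{proof}

The comparison in \cite{swift} varies the request process, using Gamma interarrival times. The next result shows that changing the requests alone creates no trade-off of the kind in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:requests}
For fixed $S$ there is a policy $\pi$ with $\RP(\pi)=O(L)$ and the following property. For every fixed admissible request sequence, and Poisson updates of any rate allowed by $\cR$,
\[
\E\,\Cost(\pi)\le\min_{\nu\in\Pi_S}\E\,\Cost(\nu)+\tilde O(\sqrt T).
\]
\end{proposition}
In this case the expected cost of every timer can be estimated from the requests and an estimate of $\lambda$, so no audit is needed. The proof is in Appendix~\ref{app:requests}.

\section{Conclusion}\label{sec:concl}
For one item and rate-limited traces, efficiency in the Poisson model and safety outside it are in conflict, and Theorem~\ref{thm:main} gives the trade-off up to logarithmic factors. A cache can check its assumptions about requests for free. To check its assumptions about updates it must fetch at times that the model advises against. Heavy-tailed perturbation of the timer does this at a nearly optimal price. We have not determined the logarithmic factors, the trade-off when $S$ grows with $T$, or the effect of a capacity constraint shared by many items.

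\appendices
\section{Proof of the Lower Bounds in Theorem~\ref{thm:main}}\label{app:lower}
Fix $\theta\in\cR$, and write $P$ for the Poisson model with these rates.

\begin{lemma}\label{lem:hide}
There are constants $\kappa_0,C_0>0$ with the following property. Let $0\le T_0<T_1\le T$ be integers, let $\alpha\ge1$, and suppose that $W=T_1-T_0\ge C_0\alpha^3$. If a policy $\pi$ satisfies $\E_P[A(T_1)-A(T_0)]\le\alpha$, then $R_1(\pi)\ge\kappa_0W/\alpha^2$. If $T_0=0$, the same bound holds for $R_0(\pi)$.
\end{lemma}

This implies the claimed bounds. Let $\RP(\pi)\le B$, so that $\E_PA(T)\le B+c$. For $S=0$ we may assume $B\le T^{1/6}$, since otherwise Proposition~\ref{prop:floor} suffices. Apply the lemma to $(0,T]$ with $\alpha=B+c$. For $S\ge1$ we may likewise assume $B\le T^{1/3}$. Among $\lceil B\rceil$ disjoint windows of length $\lfloor T/\lceil B\rceil\rfloor$, one has expected penalty at most $1+c$. Apply the lemma there with $\alpha=1+c$, and use $R_S\ge R_1$.

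\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We use parameters $0<\varepsilon\le1/2$ and $0<\delta\le\sigma/30$ with $\delta W\ge1$. They are chosen in Step 5, and the constants in Steps 1--4 do not depend on them.

\emph{Step 1: the environment.} Requests are Poisson of rate $\beta$ up to $T_1$, and there are no requests or updates afterwards. Place $\lfloor W/(8\sigma)\rfloor$ consecutive frames of length $8\sigma$ in $(T_0,T_1]$. A frame is \emph{marked} if its first three requests $x<y<z$ satisfy the following: $x$ lies between $2\sigma$ and $3\sigma$ after the start of the frame, and
\[
y-x\in(\sigma-2\delta,\,\sigma-\delta),\qquad z-y\in(0.8\sigma,\,0.9\sigma).
\]
Frames are marked independently, each with probability $\Theta(\delta)$. The \emph{tent} of a marked frame is the interval $(z,z+\sigma/2)$. Define
\[
b(t)=\lambda\varepsilon\min\{t-z,\;z+\sigma/2-t\}
\]
on each tent and $b=0$ elsewhere. The maximum of $b$ on a tent is $H=\lambda\varepsilon\sigma/4$.

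Under the law $Q$, let $V(t)$ be an independent unit-rate Poisson process evaluated at $\lambda t+b(t)$. The update rate then lies in $[(1-\varepsilon)\lambda,(1+\varepsilon)\lambda]$. The value $b(t)$ depends only on requests up to $t$. So the policy is adapted to the filtration generated by the requests so far, its seed, and the whole unit-rate process. The requests are Poisson in this filtration, and $X$ in \eqref{eq:id} remains a martingale up to $T_1$.

\emph{Step 2: a timer that gains.} Let $\pi^\circ$ use a grid timer within $1/T$ of $\sigma$ up to $T_0$, and a grid timer in $[\sigma-3\delta,\sigma-2\delta]$ afterwards. It belongs to $\Pi_1$, and to $\Pi_0$ if $T_0=0$. By Proposition~\ref{prop:account}(iii), its expected penalty is $O(\delta^2W+1)$.

In a marked frame, $\pi^\circ$ fetches at $x$ and $y$ but not at $z$. With constant conditional probability the next request lies in $(z+0.2\sigma,z+0.3\sigma)$. Then $\pi^\circ$ fetches there, at a point where $b\ge0.8H$. Writing $f_j^\circ$ for its fetch times, we get $\E_Q\sum_jb(f^\circ_j)\ge\kappa_1H\delta W$ for a constant $\kappa_1>0$.

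Let $Y$ be the cost of $\pi$ up to $T_1$, minus its idle penalties up to $T_1$, minus $\Cost(\pi^\circ)$. Then $Y\le\Cost(\pi)-\Cost(\pi^\circ)$. Let $A'$ be the total penalty of $\pi$ at requests. Apply Proposition~\ref{prop:account}(i) and (ii) to both policies. The terms $b(t_j)$ cancel, leaving
\[
\E_QY\ge\kappa_1H\delta W-C_1(\delta^2W+1)-\E_Q\Big[\sum_jb(f_j)-A'\Big].
\]
Consider a request that $\pi$ serves from a copy fetched in a tent. If it comes after $z+5\sigma/2$, its penalty is at least $\lambda\sigma\ge H$ and covers $b(f_j)$. Given that a frame is marked, the number of requests in $(z,z+5\sigma/2]$ has a bounded second moment. Let $Z$ count the tents in which $\pi$ fetches. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:Y}
\E_QY\ge\kappa_1H\delta W-C_1(\delta^2W+1)-C_2H\sqrt{\delta W\,\E_QZ}.
\end{equation}

\emph{Step 3: fetches in tents are penalized.} Let $Z^+\ge Z$ count all fetches of $\pi$ in tents. We claim that $\lambda\delta Z^+\le A(T_1)-A(T_0)$. By the time of its first fetch in a tent, $\pi$ has done at least one of the following in that frame:
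\begin{itemize}
\item made an idle fetch, with penalty at least $\lambda\sigma$;
\item served $x$ at an age above $2\sigma$, with penalty at least $\lambda\sigma$;
\item fetched at $y$ at an age below $\sigma-\delta$, with penalty at least $\lambda\delta$;
\item served $z$ at an age above $3\sigma/2$, with penalty at least $\lambda\sigma/2$;
\item fetched in the tent at an age below $\sigma/2$, with penalty at least $\lambda\sigma/2$.
\end{itemize}
Indeed, avoiding the first four forces it to fetch at $x$, not at $y$, and again at $z$, which gives the fifth. Each later fetch in the tent also has age below $\sigma/2$ and so has its own penalty of at least $\lambda\sigma/2$. This proves the claim, and hence $\E_PZ^+\le\alpha/(\lambda\delta)$.

\emph{Step 4: the policy cannot distinguish $Q$ from $P$.} Condition on the requests and the seed, which have the same law under $P$ and $Q$ up to $T_1$. Each fetch time is then determined by the earlier readings. For consecutive fetch times $u<v$, the observed increment is Poisson with mean $\mu=\lambda(v-u)$ under $P$ and $\mu'=\mu+b(v)-b(u)$ under $Q$. Since $|\mu'-\mu|\le\min\{\varepsilon\mu,H\}$, its Kullback--Leibler divergence is
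\[
\mu\log(\mu/\mu')+\mu'-\mu\le(\mu-\mu')^2/\mu'\le2\varepsilon H .
\]
The divergence is zero unless $u$ or $v$ lies in a tent. By the chain rule, the divergence from $P$ to $Q$ of the requests, seed and readings up to $T_1$ is at most $4\varepsilon H\,\E_PZ^+\le\sigma\varepsilon^2\alpha/\delta$. For any $\zeta>0$, the inequalities of Markov and Pinsker give
\begin{equation}\label{eq:xi}
Q(Z>\zeta\delta W)\le\xi:=\frac{\alpha}{\lambda\zeta\delta^2W}+\sqrt{\frac{\sigma\varepsilon^2\alpha}{2\delta}} .
\end{equation}
The number of marked frames bounds $Z$ and has second moment $O((\delta W)^2)$. Therefore $\E_QZ\le(\zeta+C_3\sqrt\xi)\,\delta W$.

\emph{Step 5: the parameters.} Put $\delta=\kappa_2\varepsilon$ and $\varepsilon=\varepsilon_0/\alpha$. Choose $\kappa_2\le\sigma/15$ so that $C_1\delta\le\kappa_1H/4$. Then \eqref{eq:xi} gives
\[
\xi\le\frac1{\lambda\zeta\kappa_2^2\varepsilon_0^2C_0}+\sqrt{\frac{\sigma\varepsilon_0}{2\kappa_2}} .
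\]
Choose $\zeta$ small, then $\varepsilon_0\le1/2$ small, and then $C_0$ large. This ensures $\delta W\ge1$ and makes the last term of \eqref{eq:Y} at most $\kappa_1H\delta W/4$. Now $H\delta W$ is a constant multiple of $W/\alpha^2\ge C_0$. After increasing $C_0$ if needed, we obtain $\E_QY\ge2\kappa_0W/\alpha^2$ for a constant $\kappa_0>0$.

It remains to discard inadmissible traces, which have negligible probability under $Q$. An idle fetch at age $a$ contributes only $h(a)\le ga$ to $Y$, and these ages sum to at most $T$. So $|Y|\le C\,(T+N(T)(1+V(T)))$, whose second moment is polynomial in $T$. Inadmissible traces therefore contribute a negligible amount to $\E_QY$. Some admissible trace has expected regret at least $\kappa_0W/\alpha^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:audit}}\label{app:upper}
We define $\tau_k$, $y_k$ and $\hat y_k^\gamma$ by running the loop with alarms ignored. This run agrees with AuditCache until the first alarm. At most $T+1$ rounds start by time $T$, so there are polynomially many triples $(x,\gamma,J)$.

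\subsection{Arbitrary traces}
Fix an admissible trace. Write $y=y_k(x)$ and $p=p_k(x)$. Following \cite{neu}, the inequality $z/(1+z)\le\log(1+z)$ gives, on $E_k(x)$,
\[
\gamma\hat y^\gamma_k(x)\le\frac{\gamma y}{p+\gamma y}\le\log\Big(1+\frac{\gamma y}p\Big).
\]
So the conditional mean of $\exp(\gamma\hat y_k^\gamma(x))$ is at most $1+\gamma y\le e^{\gamma y}$. By Markov's inequality, $\sum_J\hat y_k^\gamma(x)\le\sum_Jy_k(x)+L^2/\gamma$ fails with probability at most $e^{-L^2}$. Outside a negligible event, every arm $x$ and every interval $J$ of regular rounds thus satisfy
\begin{equation}\label{eq:ucb}
\sum_{k\in J}\big(\ell_k(\tau_k)-\ell_k(x)\big)\le U\,\Gamma(x,J).
\end{equation}

Fix $\nu\in\Pi_S$, and let $k^*$ be the last round completed without any alarm. Remove from $[1,k^*]$ the at most $S$ rounds in which $\nu$ changes its timer. At most $S+1$ intervals remain. In each of them, $\nu$ pays at least $\ell_k(x)$ in round $k$, for a single arm $x$. By \eqref{eq:ucb} and line 6, the regret on each interval is at most $UL^{53}T/r$. If $\nu\in\Pi_0$, the only interval is $[1,k^*]$, and line 7 bounds its regret by $UL^{53}(T/r^2+\sqrt T)$.

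Each removed round costs AuditCache at most $U$. By admissibility, so does the part of round $k^*+1$ up to the alarm or the horizon, since it lasts at most $L^2$. Given the history at the alarm, Theorem~\ref{thm:free} bounds the later expected regret by $\tilde O(T^{2/3})$. All costs are polynomial in $T$, so the negligible event contributes $o(1)$. This proves the bounds on $R_0$ and $R_S$.

\subsection{One round in the Poisson model}
Fix $\theta\in\cR$ and extend both processes to infinite time. The rounds are independent and identically distributed. The number $n$ of requests in a round is geometric with mean $e^{\beta G}$. The length of a round and its numbers of requests and updates have exponential tails, uniformly in $\theta$. In particular, a round is irregular with negligible probability.

Let $t_0$ be the opening reset of a round and $t_1,\dots,t_n$ its requests. The event $\{i<n\}$ is determined at $t_i$, and the later requests are Poisson. For every interval $I$, therefore,
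\begin{equation}\label{eq:pairs}
\E\,\#\{0\le i<j\le n:\ t_j-t_i\in I\}\le\beta e^{\beta G}|I| .
\end{equation}
Put $\Delta(x)=\E\ell_k(x)-g\,\E[\text{length of a round}]$. Let $d(x)=|x-\sigma|$ for $x\in[0,G]$, and let $d(\infty)=d(0)=\sigma$. Write $\E_k$ for expectation given everything before round $k$, before $Z_k$ is drawn.

\begin{lemma}\label{lem:gap}
For $x\in[0,G]$ we have $\kappa\,d(x)^2\le\Delta(x)\le C\,d(x)^2$. The lower bound also holds for $x=\infty$.
\end{lemma}
\begin{proof}
Let $x\le G$. By Proposition~\ref{prop:account} and optional stopping, $\Delta(x)$ is the expected penalty of timer $x$ in a round. A penalized request has age between $x$ and $\sigma$ and penalty $O(d(x))$, so \eqref{eq:pairs} gives the upper bound. The age $a$ at the first request has density at least $\beta e^{-\beta G}$ on $[0,G]$. If $a$ lies between $x$ and $\sigma$, the penalty is at least $\lambda|a-\sigma|$. Integrating gives the lower bound.

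For $x=\infty$, concatenate the fetch sets that attain $\ell_k(\infty)$. A window $(iG,(i+1)G]$ contains at most one reset and at most one other fetch. So one of its three thirds contains no fetch. In that third, every request in the second half misses every update in the first half. With probability at least $1/2$, independently across windows, each of the three first halves has at least $\lambda G/12$ updates and each of the three second halves has at least $\beta G/12$ requests. By the law of large numbers, the aging cost per unit time is at least $\lambda\beta G/288\ge g+1$. Hence $\Delta(\infty)\ge\E[\text{length of a round}]\ge1$.
\end{proof}

\begin{lemma}\label{lem:var}
For an arm $x$, put $q=s_k+d(x)+|\hat\sigma_k-\sigma|$. For $2^{-2L}\le\gamma\le1/2$,
\[
v_k:=\E_k\Big[\frac1{p_k(x)+\gamma}\Big]\le CL\,\big(1+q^3/s_k^2\big).
\]
\end{lemma}
\begin{proof}
It suffices to treat $x\le G$. Let $\rho$ be the distance from $x$ to the nearest difference $t_j-t_i$ with $0\le i<j\le n$. Every age that a timer meets at a request is such a difference. So all timers at distance less than $\rho$ from $x$ make the same fetches as $x$. Clipping to $[0,G]$ does not increase the distance to $x$.

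If $\rho\ge q$, then $p_k(x)\ge\Pr(|Z_k|<1)=3/4$. If $\rho<q$, the density of $\hat\sigma_k+s_kZ_k$ on $(x-\rho,x+\rho)$ is at least $s_k^2/(2q)^3$, so $p_k(x)\ge\rho s_k^2/(4q^3)$. By \eqref{eq:pairs}, the conditional probability that $p_k(x)<u$ is at most $Cq^3u/s_k^2$ for $u\le3/4$. Consequently
\[
v_k\le\frac43+\int_{4/3}^{1/\gamma}\frac{Cq^3}{s_k^2\,w}\,dw,
\]
which gives the claim.
\end{proof}

\subsection{Regret in the Poisson model}
Let round $k\ge2$ start at time $e\ge k-1$. Both $N(e)-\beta e$ and $V(e)-\lambda e$ are sums of $k-1$ independent centered variables with exponential tails. The map $\theta\mapsto\sigma(\theta)$ is Lipschitz on $\cR$. Hence $\E(\hat\sigma_k-\sigma)^2\le C/k$. By Bernstein's inequality, outside a negligible event,
\begin{equation}\label{eq:good}
|\hat\sigma_k-\sigma|\le L^2/\sqrt k\le L^2s_k\qquad\text{for all }k\le T+1 .
\end{equation}
Direct integration gives $\E\min\{s_k^2Z_k^2,G^2\}\le s_k^2\,(1+2\log(1+G/s_k))\le CLr/k$. Lemma~\ref{lem:gap} then yields
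\begin{equation}\label{eq:own}
\E_k\Delta(\tau_k)\le C(\hat\sigma_k-\sigma)^2+CLr/k .
\end{equation}
The round in progress at time $T$ ends after an expected further time $O(1)$. Whether round $k$ starts by time $T$ is known before that round. Summing \eqref{eq:own}, we find that the run without alarms has expected cost at most $gT+O(rL^2)$.

The cost of AuditCache is always at most $c\,(N(T)+T+1)+N(T)V(T)$, which has a polynomial second moment. It remains to show that an alarm has negligible probability. We have already done so for line 5.

Put $\mu(x)=\E y_k(x)$. Since irregular rounds are negligible and $\Delta(\sigma)=0$, the difference $\mu(x)-\mu(\sigma)$ equals $\Delta(x)/U$ up to a uniformly negligible error. Consider an arm $x$ with $d=d(x)$, and an interval $J$ of $m$ rounds ending with round $k$. By Azuma's inequality, \eqref{eq:good}, \eqref{eq:own} and $r\le T^{1/3}$, outside a negligible event,
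\begin{equation}\label{eq:a}
\sum_{i\in J}y_i(\tau_i)\le m\mu(\sigma)+CL\sqrt T .
\end{equation}
Next, $\E_i\hat y_i^\gamma(x)\ge\mu(x)-\gamma v_i$ and $\E_i\hat y_i^\gamma(x)^2\le v_i$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\E_i\exp(-\gamma\hat y_i^\gamma(x))\le\exp(-\gamma\mu(x)+\frac32\gamma^2v_i)$. So, except with probability $e^{-L^2}$,
\begin{equation}\label{eq:b}
\sum_{i\in J}\hat y^\gamma_i(x)\ge m\mu(x)-\frac32\gamma\sum_{i\in J}v_i-\frac{L^2}\gamma .
\end{equation}
By a union bound we may assume \eqref{eq:good}, \eqref{eq:a} and \eqref{eq:b} for all $(x,\gamma,J)$.

In Lemma~\ref{lem:var} we now have $q\le d+2L^2s_i$, and also $s_i^{-2}\le1+k/r$ for $i\in J$. Hence $v_i\le CL^7(1+d^3k/r)$. Choose an allowed $\gamma$ within a factor $2$ of $[m(1+d^3k/r)]^{-1/2}$. Combining \eqref{eq:a}, \eqref{eq:b} and Lemma~\ref{lem:gap}, and then completing a square, gives
\begin{align*}
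\Gamma(x,J)&\le CL^7\Big(\sqrt T+\sqrt{d^2m}\,\sqrt{dk/r}\Big)-\frac{\kappa\,d^2m}{L^8}\\
&\le CL^7\sqrt T+\frac{CL^{22}dk}{r}-\frac{\kappa\,d^2m}{2L^8}.
\end{align*}
Since $d\le G$ and $\sqrt T\le T/r$, this is $O(L^{22}T/r)$, so line 6 raises no alarm. If $J=[1,k]$, then $m=k$, and maximizing over $d$ gives $O(L^7\sqrt T+L^{52}T/r^2)$. So line 7 raises no alarm either. This completes the proof.\hfill$\square$

\section{Proof of Proposition~\ref{prop:requests}}\label{app:requests}
We use the following result of \cite{geulen}. For $K\ge2$ experts and any sequence of at most $n$ loss vectors in $[0,1]^K$, fixed in advance and revealed after each choice, there is an algorithm whose expected regret and expected number of changes of expert are both $O(\sqrt{n\log K})$.

\emph{The policy.} Fetch at the times $1,2,4,\dots$. At time $2^i$, project the empirical rates onto $\cR$ to get $\hat\theta_i$, and use this estimate until $2^{i+1}$. Up to time $1$ use any point of $\cR$. Let $\hat\lambda(t)$ be the estimate of $\lambda$ in force at time $t$.

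Let $a_0=c/\lambda_{\min}$, where $\lambda_{\min}$ is the least update rate in $\cR$. Modify each $\nu\in\Pi_S$ by keeping its fetches and adding one at every request that finds the age above $a_0$. This does not increase its nominal cost. For any policy, let $\hat M$ be its nominal cost computed with $\hat\lambda(t_j)$ in place of $\lambda$ at request $j$. The cache can compute $\hat M$ for itself and for every modified $\nu$.

Use the timer $\sigma(\hat\theta_i)\le a_0$ until the first request after which $\hat M_\pi>\min_\nu\hat M_\nu+L^4\sqrt T$. From then on, choose a modified $\nu$ at each request with the algorithm of \cite{geulen}, using the increments of $\hat M_\nu$ as losses. Fetch when the chosen expert fetches, when it changes, and at the first such request. The fetches at the times $2^i$ continue throughout.

\emph{Arbitrary requests.} The losses are bounded and do not depend on the seed. After the switch, our age never exceeds that of the chosen expert. Together with the switching rule, this gives $\E\hat M_\pi(T)\le\E\hat M_\nu(T)+\tilde O(\sqrt T)$ for every $\nu$. All these policies serve only at ages up to $a_0$, so for each of them
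\[
|\hat M(t)-M(t)|\le D:=a_0\sum_j|\hat\lambda(t_j)-\lambda| .
\]
Since $\E|\hat\lambda(t)-\lambda|\le C/\sqrt{1+t}$, we have $\E D=O(L\sqrt T)$. Proposition~\ref{prop:account}(ii) turns expected nominal costs into expected true costs, which proves the bound.

\emph{The Poisson model.} Consider the run that never switches. Outside a negligible event, the trace is admissible and $\|\hat\theta_i-\theta\|\le L^22^{-i/2}$ for all $i$. By Bernstein's inequality for martingales with bounded jumps, we may also assume $\sup_{t\le T}|X(t)|\le L\sqrt T$ for this run and for every modified $\nu$. Each request has penalty $O(\|\hat\theta_i-\theta\|)$, so both $D$ and the total penalty of the run are $O(L^3\sqrt T)$. Penalties are nonnegative, so \eqref{eq:id} gives $\hat M_\pi(t)-\hat M_\nu(t)=O(L^3\sqrt T)$ for all $t$ and $\nu$. The switch therefore has negligible probability and contributes $o(1)$ to the expected cost.

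Without the switch, Proposition~\ref{prop:account}(iii) and $\E\|\hat\theta_i-\theta\|^2=O(2^{-i})$ bound the expected penalty in $(2^i,2^{i+1}]$, including its idle fetch, by $O(1)$. There are $O(L)$ such intervals, so $\RP(\pi)=O(L)$.\hfill$\square$

\end{document}
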